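\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,sectsty,hyperref}
\allsectionsfont{\sffamily}
\newcommand{\grad}{\nabla}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\define}{\triangleq}
\newcommand{\Wt}{\widetilde W}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\gh}{\widehat{\mathbf{g}}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spr}{spr}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
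\newtheorem{remark}{Remark}

\begin{document}
\title{\bfseries Stochastic Gradient Tracking without a Uniform Window: Sharp Tail Conditions on the Lyapunov Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent one-step analysis of gradient tracking rests on a Lyapunov matrix $P_k$ whose norm is bounded through a uniform mixing window. This matrix is meaningful without any window. We ask how heavy the tail of $p=\|P_0\|_2$ may be when the doubly stochastic network is only stationary and ergodic, and we answer for smooth strongly convex objectives with condition number $\kappa$. With exact gradients, the critical tail is $\Pr(p>t)\asymp1/(\kappa t)$. Below it, every small constant stepsize gives almost sure linear convergence. At this order, there is a network on which the method converges for moderate stepsizes and diverges for \emph{every} sufficiently small one. If the self-weights are bounded away from zero, no tail condition is needed, and connectivity of the mean graph suffices. With noisy gradients, a network-independent stepsize sequence attains the centralized error $\sigma^2/(\mu^2NK)$ on almost every network realization if $\Ex p<\infty$, or if $\Ex p^{1/3}<\infty$ and the self-weights are bounded away from zero. Neither exponent can be lowered.
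\end{abstract}

\section{Introduction}

Convergence rates for decentralized optimization over changing graphs usually presume that the network mixes within a fixed number of rounds, either surely or in conditional expectation. Mobile networks need not behave this way. For example, measured times between contacts of personal devices follow an approximate power law over a wide range \cite{chaintreau}. Such a network may mix quickly most of the time and still have no useful worst-case window.

Alghunaim \cite{source} recently analyzed gradient tracking through a matrix $P_k$ that accumulates all future disagreement energy from round $k$ onward. The mixing window serves there to bound $\sup_k\|P_k\|_2$. But $\|P_k\|_2$ is defined along any sequence of graphs, and it can be read as the mixing time seen from round $k$. This suggests a question: \emph{which statistic of the sequence $\|P_k\|_2$, if not its supremum, does gradient tracking depend on?}

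\subsection{Problem and algorithm}

\noindent{\bfseries\small Problem.} A network of $N\geq2$ agents seeks the minimizer $x^\star$ of
\begin{equation}
f(x)\define\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)\define\Ex[F_i(x;\xi_i)],\qquad x\in\real^d,
\end{equation}
where only agent $i$ can sample gradients of $f_i$.

\noindent{\bfseries\small GT algorithm.} We consider the gradient tracking (GT) recursion of \cite{source}, with stepsizes $\alpha_k$ and mixing matrices $W_k=[w_{ij}^k]$:
\begin{subequations}\label{alg}
\begin{align}
x_i^{k+1}&=\sum_{j=1}^Nw_{ij}^k(x_j^k-\alpha_kg_j^k),\\
g_i^{k+1}&=\sum_{j=1}^Nw_{ij}^kg_j^k+\grad F_i(x_i^{k+1};\xi_i^{k+1})-\grad F_i(x_i^k;\xi_i^k).
\end{align}
\end{subequations}
The points $x_i^0$ are deterministic, and $g_i^0=\grad F_i(x_i^0;\xi_i^0)$.

\subsection{Related work}

GT was introduced in \cite{xu2015,next,diging}, and \cite{diging} proves linear convergence under a uniform window. Under the same type of condition, \cite{source} obtains linear speedup with stochastic gradients. We take from that work the matrix $P_k$, the change of variables, and the plan of measuring the primal and tracking errors in one time-varying norm.

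For random networks, \cite{xu2018,pu} analyze GT with graphs drawn independently over time. The most general network condition that we know for \eqref{alg} is the expected $B$-contraction used by Song, Huang and Pu \cite{song}, which goes back to \cite{koloskova}. It asks every window of $B$ rounds to contract in mean square, conditionally on any history. The work \cite{song} gives finite-time bounds for nonconvex objectives, which we do not treat. Its condition, however, forces $\|P_k\|_2$ to have an exponential tail (Remark~\ref{rem:models}), whereas the thresholds found here are polynomial.

Stationary ergodic networks are well understood for consensus, where the mean matrix decides convergence if the self-weights are positive \cite{tahbaz}. Corollary~\ref{cor:small}(b) is a counterpart of that theorem for exact optimization with a constant stepsize. With diminishing stepsizes, asymptotic convergence is known for subgradient methods over dependent random graphs \cite{aghajan}, and for stochastic approximation under moment bounds on information delays \cite{redder}. Those methods have no tracking variable, which is the cause of the failures that we exhibit.

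Two recent papers give lower bounds for related models. The work \cite{spectral} shows, for static networks, that eigenvalues near the unit circle and away from $1$ amplify noise the most. Our three-agent examples use eigenvalues of this kind. The work \cite{pushpull} shows that push--pull can lose linear speedup on periodic digraphs, because the agents' samples are weighted unequally. That mechanism is absent under double stochasticity.

\subsection{Contributions}

Let $p_k=\|P_k\|_2$ and $\pi(t)=\Pr(p_0>t)$. The table lists our sufficient conditions.

\begin{center}
\small
\begin{tabular}{lcc}
\toprule
 & Doubly stochastic & Self-weights $\geq\theta>0$\\
\midrule
Linear convergence for all small $\alpha$ & $\limsup_t t\pi(t)<c/\kappa$ & mean graph connected\\
Linear speedup & $\Ex p_0<\infty$ & $\Ex p_0^{1/3}<\infty$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}
\item \textbf{A quantile replaces the window.} A discounted version of $P_k$ gives one-step recursions that hold for every sequence of doubly stochastic matrices. They show that the stepsize may be tuned to a level $T$ that $p_k$ exceeds in a fraction $\mathcal O(1/(\kappa T))$ of the rounds, however large the excess is (Theorem~\ref{thm:linear}).

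\item \textbf{Small stepsizes can be the unstable ones.} The order $1/(\kappa t)$ is sharp in both $t$ and $\kappa$. On a network with this tail, in which every graph is complete, GT converges on an interval of stepsizes and diverges exponentially for all sufficiently small ones (Theorem~\ref{thm:div}). Self-weights bounded away from zero rule this out.

\item \textbf{Sharp moments for linear speedup.} Under the moment conditions in the table, the stepsizes $1/(L+\mu k)$ give the centralized asymptotic bound, including its constant (Theorem~\ref{thm:speedup}). Both exponents are optimal. For two agents joined by a link with i.i.d.\ outages, $\Ex p_0^{1/3}<\infty$ is necessary and sufficient (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Assumptions and error dynamics}

\subsection{Assumptions}

\begin{assumption}[\bf\small Functions]\label{as:f}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. We write $\kappa\define L/\mu$.
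\end{assumption}

\begin{assumption}[\bf\small Network]\label{as:w}
The sequence $\{W_k\}_{k\geq0}$ is a stationary ergodic process of nonnegative doubly stochastic matrices.
\end{assumption}

We call the network \emph{$\theta$-lazy} if $w_{ii}^k\geq\theta>0$ for all $i$ and $k$. Metropolis weights and pairwise averaging have this property. The \emph{mean graph} joins $i$ and $j$ when $\Ex[w_{ij}^0+w_{ji}^0]>0$.

Let $\mathcal F^k$ be generated by the whole network sequence and the samples drawn before round $k$. We write $\Ex_W$ for expectation conditional on the network sequence.

\begin{assumption}[\bf\small Gradient noise]\label{as:n}
Given $\mathcal F^k$, the errors $v_i^k\define\grad F_i(x_i^k;\xi_i^k)-\grad f_i(x_i^k)$, $1\leq i\leq N$, are independent, have mean zero, and satisfy $\Ex[\|v_i^k\|^2\mid\mathcal F^k]\leq\sigma^2$.
\end{assumption}

\subsection{Network form}

Bold letters stack the agents' vectors, and an $N\times N$ matrix acts on them through its Kronecker product with $I_d$. Thus $\grad\bff(\bx)$ stacks the $\grad f_i(x_i)$, $\grad\bF^k$ stacks the $\grad F_i(x_i^k;\xi_i^k)$, and $\bx^\star=\one\otimes x^\star$. Put
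\[
\Pi\define\tfrac1N\one\one^\top,\quad \Wt_k\define W_k-\Pi,\quad
\Psi(t,s)\define\Wt_{t-1}\cdots\Wt_s,\quad \Psi(s,s)\define I .
\]
Double stochasticity gives $\|\Wt_k\|_2\leq1$ and $\|I-W_k\|_2\leq2$. The Lyapunov matrix of \cite{source} is $P_k=\sum_{r\geq0}\Psi(k+r,k)^\top\Psi(k+r,k)$. We define its norm, possibly infinite, and the tail of this norm by
\begin{equation}\label{pdef}
p_k\define\sup_{\|q\|=1}\sum_{r=0}^\infty\|\Psi(k+r,k)q\|^2\in[1,\infty],\qquad \pi(t)\define\Pr(p_0>t).
\end{equation}
Since $p_k$ is a fixed function of $(W_k,W_{k+1},\ldots)$, the sequence $\{p_k\}$ is stationary and ergodic.

\begin{remark}[\bf\small Earlier network models]\label{rem:models}
If all products of $\tau$ consecutive matrices contract by $\lambda<1$, then $p_k\leq\tau/(1-\lambda^2)$ \cite[Lemma 2]{source}. Under expected $B$-contraction, $\Ex\|\Psi(r,0)\|_2^2$ decays geometrically in $r$. So does the tail, because Markov's inequality gives $\pi(m+1)\leq\sum_{r\geq m}\Ex\|\Psi(r,0)\|_2^2$.
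\end{remark}

\subsection{Centroid and disagreement}

Let $\bar x^k\define\frac1N\sum_ix_i^k$, $\xh^k\define(I-\Pi)\bx^k$, $\gh^k\define(I-\Pi)\bg^k$, and $\by^k\define\bg^k-\grad\bF^k$.

\begin{lemma}[\bf\small Error dynamics]\label{lem:dyn}
For all $k\geq0$, we have $\Pi\by^k=0$ and
\begin{subequations}
\begin{align}
\bar x^{k+1}&=\bar x^k-\frac{\alpha_k}N\sum_{i=1}^N\bigl(\grad f_i(x_i^k)+v_i^k\bigr),\label{dyn:c}\\
\xh^{k+1}&=\Wt_k(\xh^k-\alpha_k\bg^k),\label{dyn:x}\\
\by^{k+1}&=W_k\by^k-(I-W_k)\grad\bF^k,\qquad \by^0=0.\label{dyn:y}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
As in \cite{source}, \eqref{dyn:y} is the tracking update rewritten, and it preserves $\Pi\by^k=0$. Applying $\Pi$ and $I-\Pi$ to the primal update gives the other two equations.
\end{proof}

\section{One-step Lyapunov analysis}

Except for Lemma~\ref{lem:lazy}(b), the statements of this section hold for every deterministic sequence of nonnegative doubly stochastic matrices.

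\subsection{Two Lyapunov functions for the mixing process}

When $p_k$ is unbounded, the norms induced by $P_k$ are not uniformly equivalent to the Euclidean norm. Discounting repairs this. For a level $T\geq1$, set $\delta\define1/(2T)$ and
\begin{equation}\label{Rdef}
R_k\define\delta\sum_{r=0}^\infty(1-\delta)^r\Psi(k+r,k)^\top\Psi(k+r,k),\qquad
|\bq|_k^2\define\bq^\top(I+R_k)\bq .
\end{equation}

\begin{lemma}[\bf\small Discounted mixing norm]\label{lem:norm}
For all $k$ and $\bq$, we have $\|\bq\|\leq|\bq|_k\leq\sqrt2\|\bq\|$ and
\[
|\Wt_k\bq|_{k+1}\leq(1-\gamma_k)|\bq|_k,\qquad \gamma_k\define\frac{\one\{p_k\leq T\}}{12T}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:norm}.\end{proof}

For $\theta$-lazy networks we also use the seminorm and the constant
\begin{equation}
\Lambda(\bq)\define\frac1{2\theta}\sum_{i,j=1}^N\|q_i-q_j\|,\qquad D\define\frac{N^{3/2}}\theta .
\end{equation}

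\begin{lemma}[\bf\small Lazy mixing]\label{lem:lazy}
(a) We have $\Lambda(\bq)\leq D\|\bq\|$. If $W$ is nonnegative and doubly stochastic with diagonal entries at least $\theta$, then
\[
\|(W-I)\bq\|\leq\sum_{i,j}w_{ij}\|q_i-q_j\|\leq\Lambda(\bq)-\Lambda(W\bq).
\]
(b) Under Assumption~\ref{as:w}, a $\theta$-lazy network with a connected mean graph has $p_0<\infty$ almost surely.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lazy}.\end{proof}

Part (a) says that lazy averaging trajectories have bounded length, however slowly they converge. Summability results of this kind are known \cite{chazelle,hendrickx}, and part (b) is essentially the consensus theorem of \cite{tahbaz}. We give short proofs in the form that we need.

\subsection{Coupled error recursions}

\begin{lemma}[\bf\small One-step recursions]\label{lem:step}
Let Assumption~\ref{as:f} hold, and let $\sigma=0$, $\alpha_k\equiv\alpha$ and $T\geq1$.

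(a) Suppose $\eta\define\sqrt{\alpha L}=1/(300T)$. With $\bz^k\define\frac\eta L(\by^k+\grad\bff(\bx^\star))$, define
\[
\cV_k\define\|\bar x^k-x^\star\|^2+\frac\eta{20N}\bigl(|\xh^k|_k^2+|\bz^k|_k^2\bigr).
\]
Then
\begin{equation}\label{stepA}
\cV_{k+1}\leq\exp\bigl(-\mu\alpha+40\sqrt{\alpha L}\,\one\{p_k>T\}\bigr)\cV_k .
\end{equation}

(b) Suppose the network is $\theta$-lazy and $\alpha L=1/(36(\kappa+D)T)$. Define
\[
\cV_k'\define\sqrt N\|\bar x^k-x^\star\|+|\xh^k|_k+\frac{|\gh^k|_k}{3\kappa L}+\frac{\Lambda(\xh^k)}{2\kappa}.
\]
Then
\begin{equation}\label{stepB}
\cV_{k+1}'\leq\exp\bigl(-\tfrac12\mu\alpha+3(\kappa+D)\alpha L\,\one\{p_k>T\}\bigr)\cV_k' .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

As in switched systems with unstable modes \cite{zhai}, convergence now depends on a balance between gains and losses. Each round gains an amount of order $\alpha$. A poorly mixing round loses an amount of order $\sqrt\alpha$ in \eqref{stepA}, but only of order $\alpha$ in \eqref{stepB}.

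\section{Convergence results}

\subsection{Exact gradients}

For $\sigma=0$ and $\alpha_k\equiv\alpha$, define the error exponent
\[
\chi(\alpha)\define\limsup_{K\to\infty}\frac1K\ln\|\bx^K-\bx^\star\|^2 .
\]
Linear convergence means $\chi(\alpha)<0$. In almost sure statements, the stepsize is fixed first.

\begin{theorem}[\bf\small Quantile bounds]\label{thm:linear}
Let Assumptions~\ref{as:f} and \ref{as:w} hold, and let $T\geq1$.

(a) For $\alpha=1/(L(300T)^2)$, almost surely
\[
\chi(\alpha)\leq-\mu\alpha\bigl(1-12000\,\kappa\,T\pi(T)\bigr).
\]

(b) If the network is $\theta$-lazy, then for $\alpha=1/(36L(\kappa+D)T)$, almost surely
\[
\chi(\alpha)\leq-\mu\alpha\bigl(1-6\kappa(\kappa+D)\,\pi(T)\bigr).
\]
\end{theorem}
\begin{proof}
Iterate \eqref{stepA} or \eqref{stepB}. By the ergodic theorem, the fraction of rounds with $p_k>T$ tends to $\pi(T)$. It remains to use $\|\bx^K-\bx^\star\|^2\leq20N\cV_K/\eta$ and $40\eta=12000\,\alpha LT$ in case (a), and $\|\bx^K-\bx^\star\|\leq\cV_K'$ in case (b).
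\end{proof}

\begin{corollary}[\bf\small Small stepsizes]\label{cor:small}
Under Assumptions~\ref{as:f} and \ref{as:w}, every sufficiently small $\alpha$ gives $\chi(\alpha)<0$ almost surely in each of the following cases:

(a) $\limsup_{t\to\infty}t\pi(t)<1/(12000\kappa)$, which holds in particular if $\Ex p_0<\infty$;

(b) the network is $\theta$-lazy and its mean graph is connected.
\end{corollary}
\begin{proof}
Let $T\to\infty$ in Theorem~\ref{thm:linear}. A finite mean implies $T\pi(T)\to0$. In case (b), Lemma~\ref{lem:lazy}(b) gives $\pi(T)\to0$.
\end{proof}

Connectivity in (b) cannot be dropped, since two groups of agents would otherwise never communicate. Under a uniform window, Theorem~\ref{thm:linear}(a) applies with $T=\tau/(1-\lambda^2)$ and $\pi(T)=0$. The resulting stepsize does not carry the factor $\kappa^{-1/2}$ of \cite[Theorem 1]{source}.

The next result shows that condition (a) is optimal up to its absolute constant.

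\begin{theorem}[\bf\small Divergence for all small stepsizes]\label{thm:div}
Let $L>\mu>0$ and $0<\alpha_-<\alpha_+\define1/(300^2L)$. There are three quadratics on $\real^4$ satisfying Assumption~\ref{as:f}, a common initial point, and a network of entrywise positive matrices satisfying Assumption~\ref{as:w}, such that:

(a) $\pi(t)\leq6000/(\kappa t)$ for all $t\geq1$;

(b) $\chi(\alpha)\leq-\mu\alpha/2$ almost surely, for every $\alpha\in[\alpha_-,\alpha_+]$;

(c) $\chi(\alpha)\geq\mu\alpha$ almost surely, for every sufficiently small $\alpha>0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:div}.\end{proof}

Plain averaging reaches exact consensus on this network in finite time, so the instability is created by tracking. The network contains rare stretches that are close to a cyclic permutation, on all scales. A smaller stepsize is unstable on fewer of these stretches, but it also gains less between them.

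\subsection{Stochastic gradients}

We now use the stepsizes
\begin{equation}\label{steps}
\alpha_k=\frac1{L+\mu k},
\end{equation}
which require no knowledge of the network.

\begin{theorem}[\bf\small Linear speedup]\label{thm:speedup}
Let Assumptions~\ref{as:f}--\ref{as:n} hold. Suppose that either (A) $\Ex p_0<\infty$, or (B) the network is $\theta$-lazy and $\Ex p_0^{1/3}<\infty$. Then, with the stepsizes \eqref{steps}, almost surely
\begin{equation}\label{speedup}
\limsup_{K\to\infty}K\,\Ex_W\|\bar x^K-x^\star\|^2\leq\frac{\sigma^2}{\mu^2N},
\qquad
\sum_{k<K}\bigl(\Ex_W\|\xh^k\|^2\bigr)^{1/2}=o(\sqrt K).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:speedup}.\end{proof}

The constant is that of the pooled sample mean when $f_i(x)=\frac\mu2\|x-x^\star\|^2$. The second statement implies $k\,\Ex_W\|\xh^k\|^2\to0$ along a set of rounds of density one. Along that set, every individual agent satisfies the first bound.

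To test the exponents, let $S$ be a permutation matrix. An \emph{outage network} repeats the following pattern: one round of $\Pi$, then $\ell$ rounds of $S$. The lengths $\ell$ are i.i.d.\ with finite mean, and we take the stationary version (Appendix~\ref{app:blocks}). Here $p_k$ is one plus the number of consecutive $S$-rounds starting at $k$. Hence, for $\rho>0$,
\begin{equation}\label{outage}
\Ex p_0^\rho=\frac{\Ex\sum_{r=1}^{\ell+1}r^\rho}{\Ex\ell+1}<\infty\quad\Longleftrightarrow\quad\Ex\ell^{1+\rho}<\infty .
\end{equation}

\begin{theorem}[\bf\small Sharpness of the exponents]\label{thm:sharp}
Let $L>\mu>0$, use the stepsizes \eqref{steps}, and let the $v_i^k$ be i.i.d.\ $\mathcal N(0,\frac{\sigma^2}dI_d)$ with $\sigma>0$.

(a) Let $N=2$, $d=1$, $f_1(x)=\mu x^2/2$, $f_2(x)=Lx^2/2$ and $S=I$. On any outage network, \eqref{speedup} holds if $\Ex p_0^{1/3}<\infty$. Otherwise $\limsup_KK\,\Ex_W|\bar x^K-x^\star|^2=\infty$ almost surely.

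(b) There are three quadratics on $\real^4$ satisfying Assumption~\ref{as:f}, and an outage network with $\Ex p_0^\rho<\infty$ for all $\rho<1$, such that $\limsup_K\Ex_W\|\bar x^K-x^\star\|^2=\infty$ almost surely.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

The exponent $1/3$ has a simple origin. An outage of length $\ell$ near round $k$ freezes one noise sample in the tracker, which drives the agents a distance of order $\ell/k$ apart. Their unequal curvatures turn this into a centroid error of order $\ell^2/k^2$. This exceeds the statistical error $k^{-1/2}$ when $\ell\gg k^{3/4}$, and such outages keep occurring exactly when $\Ex\ell^{4/3}=\infty$.

\section{Conclusion and future directions}

Gradient tracking does not need a uniform mixing window. Tail conditions on the Lyapunov matrix of the mixing process suffice, and we found the critical tails for linear convergence and for linear speedup. Without a lower bound on the self-weights, reducing the stepsize can turn convergence into divergence.

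Our conditions are sharp over classes of networks, and a particular network may violate them harmlessly. The stochastic guarantee is asymptotic and conditional on the network, and we did not optimize the absolute constants. The law of the random transient time remains open, as do the critical tails for merely convex and for nonconvex objectives.

\appendix
\section{Auxiliary results}

\subsection{Block networks}\label{app:blocks}

Consider a random finite string of matrices, called a block, with finite mean length $\bar\ell$. Concatenate independent blocks. Draw the first from the length-biased law, place round $0$ uniformly inside it, and draw the others from the original law. This standard construction gives a stationary ergodic process, since it is a tower of finite mean height over an i.i.d.\ sequence. The probability that round $0$ has a given property within its block equals the mean number of such rounds per block, divided by $\bar\ell$.

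\subsection{A three-agent instance}\label{app:instance}

Let $L>\mu$, and put $b=\min\{\mu,(L-\mu)/2\}$, $a=\mu+b$ and $h=L-b$. Then $b>0$, $a\leq2\mu$ and $h\geq L/2$. Identify $\real^4$ with $\mathbb C^2$, let $\omega=(-1+\mathrm i\sqrt3)/2$, and define
\begin{equation}\label{quad}
f_i(x',x'')=\frac a2|x'|^2+\frac h2|x''|^2+b\re\bigl(\omega^ix'\overline{x''}\bigr),\qquad i=1,2,3 .
\end{equation}
The gradient is $(ax'+b\bar\omega^ix'',\,hx''+b\omega^ix')$. By Gershgorin's theorem the Hessian eigenvalues lie in $[\mu,L]$, and $x^\star=0$.

For $w\in\mathbb C$, let $W(w)$ have entries $\frac13(1+2\re(w\omega^{i-j}))$. Its rows and columns sum to one, it multiplies the vector $(\omega^i)_i$ by $w$, and $\|W(w)-\Pi\|_2=|w|$. Its entries are positive if $|w|<1/2$ or if $w=r\omega$ with $0\leq r<1$. Also $W(0)=\Pi$, and $W(\omega)$ is a cyclic permutation.

A noiseless round of \eqref{alg} with $W_k=W(w)$ preserves the form
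\[
x_i=(U,\omega^iV),\qquad g_i=(aU+bV,\omega^iG),
\]
whose centroid is $(U,0)$. It acts on the state $\mathsf s=(U,V,G)\in\mathbb C^3$ by
\begin{equation}\label{modes}
\begin{aligned}
U^+&=U-\alpha_k(aU+bV),\qquad V^+=w(V-\alpha_kG),\\
G^+&=wG+b(U^+-U)+h(V^+-V).
\end{aligned}
\end{equation}
Let $\varsigma$ be the square root of $\bar\omega-1$ with positive real part. Then $(\re\varsigma)^2=(\sqrt3-3/2)/2$, so $\re\varsigma>1/3$.

\begin{proposition}[\bf\small Amplification]\label{prop:amp}
For $\alpha>0$, put $\epsilon=\sqrt{\alpha h}$, $Q_\pm=\epsilon G/h\mp\varsigma V$, and
\[
\mathcal K=\{\mathsf s:\max(|Q_-|,|U|)\leq2|Q_+|\}.
\]
There is $c=c(\mu,L)>0$ with the following property. If $\alpha\leq c$, $|\alpha_k/\alpha-1|\leq c$, and $w=r\omega$ with $1-\epsilon/10\leq r\leq1$, then \eqref{modes} maps $\mathcal K$ into itself, and $|Q_+^+|\geq e^{\epsilon/5}|Q_+|$ on $\mathcal K$.
\end{proposition}
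\begin{proof}
Let $Z=\epsilon G/h$, so that $\alpha G=\epsilon Z$. Note that $1/w-1=\varsigma^2+\mathcal O(\epsilon)$. Up to a matrix of norm $\mathcal O(\epsilon^2+c\epsilon)$ acting on $(U,V,Z)$, the map \eqref{modes} is therefore
\[
U^+=U,\qquad V^+=w(V-\epsilon Z),\qquad Z^+=w(Z-\epsilon\varsigma^2V).
\]
The fixed change of coordinates to $(Q_+,Q_-,U)$ makes this map diagonal, with entries $w(1+\epsilon\varsigma)$, $w(1-\epsilon\varsigma)$ and $1$. The first has modulus at least $(1-\epsilon/10)(1+\epsilon/3)$. The others have modulus at most $1$ for small $\epsilon$. On $\mathcal K$ we obtain
\begin{align*}
|Q_+^+|&\geq\bigl(1+\tfrac7{30}\epsilon-\mathcal O(\epsilon^2+c\epsilon)\bigr)|Q_+|,\\
\max(|Q_-^+|,|U^+|)&\leq\bigl(2+\mathcal O(\epsilon^2+c\epsilon)\bigr)|Q_+| .
\end{align*}
Since $7/30>1/5$, both claims follow when $c$ is small.
\end{proof}

\subsection{Accumulated network gain}

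Write $\psi(k,s)\define\|\Psi(k,s)\|_2$. With the stepsizes \eqref{steps}, define
\begin{equation}\label{Gamma}
B_s\define1+\sum_{r<s}\|\Psi(s,r+1)(I-W_r)\|_2,\qquad
\Gamma_k\define\psi(k,0)+\sum_{s<k}\alpha_sB_s\psi(k,s).
\end{equation}

\begin{proposition}[\bf\small Network gain]\label{prop:gain}
Under Assumption~\ref{as:w} and condition (A) or (B) of Theorem~\ref{thm:speedup}, almost surely $\Gamma_k\to0$ and $\sum_{k<K}\Gamma_k=o(\sqrt K)$.
\end{proposition}
\begin{proof}
Set $(\rho,\nu)=(1,2)$ in case (A) and $(\rho,\nu)=(1/3,1)$ in case (B). In both cases,
\begin{equation}\label{exps}
\rho<\nu\leq1+\rho,\qquad \frac{1+\nu}{1+\rho}=\frac32 .
\end{equation}
Fix a realization with $\sum_{k<K}p_k^\rho=K\,\Ex p_0^\rho+o(K)$. Constants $C$ may depend on it.

\emph{Step 1: halving intervals.} Since $\|\Psi(k+r,k)q\|$ is nonincreasing in $r$, we have $(r+1)\psi(k+r,k)^2\leq p_k$. So the times
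\[
t_0=0,\qquad t_{n+1}=\min\{t>t_n:\psi(t,t_n)\leq1/2\}
\]
are finite. Let $\mathcal I_n=[t_n,t_{n+1})$ and $\ell_n=t_{n+1}-t_n$. For $k\in\mathcal I_n$, we have $\psi(t_{n+1}-1,k)\geq\psi(t_{n+1}-1,t_n)>1/2$, and hence $p_k\geq(t_{n+1}-k)/4$. Summing over $\mathcal I_n$ gives
\[
\ell_n^{1+\rho}\leq8\sum_{k\in\mathcal I_n}p_k^\rho=8\ell_n\Ex p_0^\rho+o(t_{n+1}).
\]
It follows that $\sum_{j\leq n}\ell_j^{1+\rho}=\mathcal O(t_{n+1})$ and $\ell_n^{1+\rho}=o(t_{n+1})$. In particular, $t_{n+1}/t_n\to1$.

Define $H_n=\max_{j\leq n}0.9^{n-j}\ell_j$. Then $\ell_j\leq H_j\leq0.9^{-(n-j)}H_n$ for $j\leq n$, and
\begin{equation}\label{Hn}
\sum_{j\leq n}H_j^{1+\rho}\leq10\sum_{j\leq n}\ell_j^{1+\rho}=\mathcal O(t_{n+1}),\qquad
\max_{j\leq n}H_j^{1+\rho}=o(t_{n+1}).
\end{equation}

\emph{Step 2: a bound on $B_s$.} Let $s\leq k$ with $s\in\mathcal I_j$ and $k\in\mathcal I_n$. Counting complete intervals gives $\psi(k,s)\leq2\cdot2^{-(n-j)}$. In case (A), this yields
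\[
B_s\leq1+4\sum_{i\leq j}2^{-(j-i)}\ell_i\leq CH_j .
\]
In case (B), the transpose of $\Psi(s,r+1)(I-W_r)$ is $(I-W_r^\top)W_{r+1}^\top\cdots W_{s-1}^\top$. Bound its norm by the sum of the norms of its $N$ columns. For each column, Lemma~\ref{lem:lazy}(a) applied to the transposed matrices telescopes over $r$, with sum at most $D$. Thus $B_s\leq1+ND$. In both cases $B_s\leq CH_j^{\nu-1}$.

\emph{Step 3: summation.} The ratio $(t_{i+1}+1)/(t_i+1)$ exceeds $4/3$ only finitely often. Therefore $(k+1)\alpha_s\leq C(4/3)^{n-j}$ and $(k+1)\psi(k,0)\leq C$. Since $2/3<0.9^2$ and $\nu\leq2$,
\[
(k+1)\Gamma_k\leq C\sum_{j\leq n}(2/3)^{n-j}H_j^\nu\leq CH_n^\nu .
\]
By \eqref{exps} and \eqref{Hn}, this gives $\Gamma_k\to0$. It also gives
\[
\sum_{k<t_{n+1}}(k+1)\Gamma_k\leq C\max_{j\leq n}H_j^{\nu-\rho}\sum_{j\leq n}H_j^{1+\rho}=o\bigl(t_{n+1}^{3/2}\bigr).
\]
As $t_{n+1}/t_n\to1$, we have $\sum_{k<K}(k+1)\Gamma_k=o(K^{3/2})$ along all $K$. Summation by parts finishes the proof.
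\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

From \eqref{Rdef}, $0\preceq R_k\preceq\min\{1,\delta p_k\}I$, which gives the norm equivalence. Splitting off the term $r=0$ gives $R_k=\delta I+(1-\delta)\Wt_k^\top R_{k+1}\Wt_k$. Together with $\Wt_k^\top\Wt_k\preceq I$, this yields
\[
\Wt_k^\top(I+R_{k+1})\Wt_k\preceq I+R_k-\frac\delta{1-\delta}(I-R_k).
\]
The right side is always at most $I+R_k$. If $p_k\leq T$, then $R_k\preceq\frac12I$, so $I-R_k\succeq\frac13(I+R_k)$. The right side is then at most $(1-\delta/3)(I+R_k)$, and $\sqrt{1-\delta/3}\leq1-1/(12T)$. \qed

\subsection{Proof of Lemma~\ref{lem:lazy}}\label{app:lazy}

(a) We have $2\theta\Lambda(\bq)\leq2N\sum_i\|q_i\|\leq2N^{3/2}\|\bq\|$. The first displayed inequality is the triangle inequality. For the second, the unit column sums give
\[
2\theta\Lambda(\bq)=\sum_{i,j}\Bigl(\sum_{l,m}w_{il}w_{jm}\|q_l-q_m\|\Bigr).
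\]
For $i\neq j$, the inner sum is at least $\|(W\bq)_i-(W\bq)_j\|$, by the unit row sums. For $i=j$, the terms with $l=i$ or $m=i$ contribute at least $2\theta\sum_lw_{il}\|q_i-q_l\|$. Add these bounds and divide by $2\theta$.

(b) Let $\bq^{k+1}=W_k\bq^k$. By (a), $\sum_k\sum_{i,j}w_{ij}^k\|q_i^k-q_j^k\|<\infty$, and $\bq^k$ converges. If $\Ex w_{ij}^0>0$, then $\sum_kw_{ij}^k=\infty$ almost surely, so $q_i^k$ and $q_j^k$ have the same limit. By connectivity, $\Psi(k,0)\to0$ almost surely.

Choose $m$ with $\Pr(\psi(m,0)\leq1/2)>0$. By ergodicity, the rounds $k$ with $\psi(k+m,k)\leq1/2$ have positive density. Hence $[0,K)$ contains a number of disjoint such windows that grows linearly in $K$. So $\psi(K,0)$ decays geometrically, and $p_0<\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

(a) Let $\Delta_k=f(\bar x^k)-f(x^\star)$. We use the standard centroid inequality \cite[Lemma 5]{source}, whose proof needs only \eqref{dyn:c} and Assumption~\ref{as:f}. For $\sigma=0$ and $\alpha\leq1/(4L)$, it states that
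\begin{equation}\label{centroid}
\|\bar x^{k+1}-x^\star\|^2\leq(1-\mu\alpha)\|\bar x^k-x^\star\|^2-\alpha\Delta_k+\frac{3\alpha L}{2N}\|\xh^k\|^2 .
\end{equation}
Let $\bu^k=\grad\bff(\bx^k)-\grad\bff(\bx^\star)$. Smoothness and convexity give $\sum_i\|\grad f_i(\bar x^k)-\grad f_i(x^\star)\|^2\leq2NL\Delta_k$, so
\[
\|\bu^k\|/L\leq\|\xh^k\|+\sqrt{2N\Delta_k/L}.
\]
By Lemma~\ref{lem:dyn} and $\Pi\bz^k=0$,
\[
\xh^{k+1}=\Wt_k(\xh^k-\eta\bz^k-\alpha\bu^k),\qquad
\bz^{k+1}=\Wt_k\bz^k-\tfrac\eta L(I-W_k)\bu^k .
\]
Put $E_k=(|\xh^k|_k^2+|\bz^k|_k^2)^{1/2}$. Lemma~\ref{lem:norm} and the triangle inequality give
\begin{align*}
E_{k+1}&\leq(1-\gamma_k+\eta)E_k+\eta\sqrt{2\eta^2+8}\,\|\bu^k\|/L\\
&\leq(1-\gamma_k+4\eta)E_k+3\eta\sqrt{2N\Delta_k/L}.
\end{align*}
Square this using $(s+t)^2\leq(1+\eta)s^2+(1+1/\eta)t^2$, to get
\[
E_{k+1}^2\leq e^{9\eta-2\gamma_k}E_k^2+20\eta N\Delta_k/L .
\]
Multiply by $\eta/(20N)$ and add \eqref{centroid}. The terms in $\Delta_k$ cancel, and
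\[
\cV_{k+1}\leq(1-\mu\alpha)\|\bar x^k-x^\star\|^2+\bigl(e^{9\eta-2\gamma_k}+30\eta\bigr)\frac{\eta E_k^2}{20N}.
\]
Recall that $\mu\alpha\leq\eta\leq1/300$. If $p_k\leq T$, then $\gamma_k=25\eta$, and $e^{-41\eta}+30\eta\leq1-\eta\leq e^{-\mu\alpha}$. Otherwise $e^{9\eta}+30\eta\leq e^{39\eta}\leq e^{40\eta-\mu\alpha}$. This proves \eqref{stepA}.

(b) Put $\beta=\alpha L$. Omitting the index $k$, write
\[
X=\sqrt N\|\bar x-x^\star\|,\quad Y=|\xh|,\quad Z=|\gh|/L,\quad \Lambda=\Lambda(\xh),\quad J=\|(W-I)\xh\| .
\]
A gradient step on $f$ with $\alpha\leq1/L$ contracts by $1-\mu\alpha$. Since $\Pi\bg=\Pi\bu$, we also have
\[
\|\bx^+-\bx\|\leq J+\alpha\|\bg\|\leq J+\beta(X+Y+Z).
\]
The tracker satisfies $\gh^+=\Wt\gh+(I-\Pi)(\grad\bff(\bx^+)-\grad\bff(\bx))$. Lemmas~\ref{lem:dyn}--\ref{lem:lazy} and $\sqrt2\leq3/2$ now give
\begin{align*}
X^+&\leq(1-\beta/\kappa)X+\beta Y, & Y^+&\leq(1-\gamma)Y+\beta Z,\\
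Z^+&\leq(1-\gamma)Z+\tfrac32J+\tfrac32\beta(X+Y+Z), & \Lambda^+&\leq\Lambda-J+\beta DZ .
\end{align*}
Let $M=Y+Z/(3\kappa)$, so that $\cV'=X+M+\Lambda/(2\kappa)$. In this combination the terms in $J$ cancel, leaving
\[
(\cV')^+\leq\cV'-\frac\beta{2\kappa}X+\Bigl(\beta\bigl(3\kappa+\tfrac32+\tfrac32D\bigr)-\gamma\Bigr)M .
\]
Using $X\geq\cV'-(1+D/2)M$ and $D\geq2$, we obtain
\[
(\cV')^+\leq\bigl(1-\tfrac12\mu\alpha\bigr)\cV'+\bigl(3(\kappa+D)\beta-\gamma\bigr)M .
\]
By the choice of $\alpha$, the last coefficient equals $3(\kappa+D)\beta\,\one\{p_k>T\}$. Since $M\leq\cV'$, this proves \eqref{stepB}. \qed

\subsection{Proof of Theorem~\ref{thm:div}}\label{app:div}

\emph{Construction.} Take the objectives \eqref{quad} and $x_i^0=(1,0)$, so the initial state is $\mathsf s^0=(1,0,b)$. Build a block network from the matrices $W(w)$. For $j\geq j_0\geq2$, a block of type $j$ has probability $c_08^{-j}$, where $c_0=1500/\kappa$. Its values of $w$ are
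\[
\zeta_1,\ \zeta_2,\ \underbrace{w_j,\ldots,w_j}_{4^j\text{ rounds}},\ \zeta_3,\ \zeta_4,\ 0,\ 0,\qquad w_j=(1-2^{-j})\omega,
\]
where the $\zeta_i$ are independent and uniform on the circle $|\zeta|=1/3$. With the remaining probability the block has type $0$, and it is a single round with $w=0$. Take $j_0$ large enough that these probabilities are valid and $\bar\ell\leq2$.

\emph{Claims (a) and (b).} We have $p_k=1$ in a block of type $0$, and $p_k\leq\sum_r(1-2^{-j})^r=2^j$ in a block of type $j$. For $t\geq1$, therefore,
\[
\pi(t)\leq\sum_{j\geq j_0,\ 2^j>t}c_08^{-j}(4^j+6)\leq4c_0\min\{1/t,\,2^{-j_0}\}.
\]
This gives (a). The stepsizes in $[\alpha_-,\alpha_+]$ correspond to a bounded range of $T$, so (b) follows from Theorem~\ref{thm:linear}(a) when $j_0$ is large.

We now fix $j_0$ and prove (c). Below, $\alpha\to0$, and all estimates are uniform in $j$.

\emph{Step 1: reduction to scalars.} Let $A(w)$ be the matrix of \eqref{modes} with $\alpha_k=\alpha$. It is affine in $w$. Define the vector and the linear form
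\[
\mathsf e=(1-\alpha a,\,0,\,-\alpha ab),\qquad \phi\,\mathsf s=(1-\alpha a)U-\alpha bV .
\]
Direct substitution gives $A(0)^2=\mathsf e\phi$, $A(0)\mathsf e=(1-\alpha a)\mathsf e$ and $A(0)\mathsf s^0=\mathsf e$. So every complete block maps $\mathsf e$ to $m\mathsf e$, for a scalar $m$. For type $0$ we have $m=1-\alpha a$, and for type $j$,
\begin{equation}\label{mult}
m=\phi A(\zeta_4)A(\zeta_3)\,A(w_j)^{4^j}A(\zeta_2)A(\zeta_1)\mathsf e .
\end{equation}
We will show that $\Ex\ln|m|\geq2\mu\alpha$.

\emph{Step 2: short blocks.} Suppose $2^j\leq\alpha^{-2/5}$, so that $|w|\leq1-\alpha^{2/5}$ throughout the block. The cone $\{|V|\leq\alpha|U|,\ |G|\leq\alpha^{1/2}|U|\}$ contains $\mathsf e$. On this cone, \eqref{modes} gives
\begin{align*}
|U^+|&\geq(1-2\alpha a)|U|,\\
|V^+|&\leq\alpha\bigl(1-\alpha^{2/5}+\alpha^{1/2}\bigr)|U|,\\
|G^+|&\leq\alpha^{1/2}\bigl(1-\alpha^{2/5}+\mathcal O(\alpha^{1/2})\bigr)|U| .
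\end{align*}
The cone is therefore invariant, and $\ln|m|$ is at least $-3\alpha a$ times the block length. This also covers type $0$.

\emph{Step 3: the random rounds prevent cancellation.} For $w\in\{0,1\}$, Jensen's formula gives
\[
\Ex\ln|c'+c''\zeta|=\ln\max\{|c'|,|c''|/3\}\geq\ln|c'+c''w|-\ln4 .
\]
The polynomial \eqref{mult} is affine in each $\zeta_i$. Applying this bound four times yields
\begin{equation}\label{jensen}
\Ex[\ln|m|\mid j]\geq\ln\max_{\zeta\in\{0,1\}^4}|m(\zeta)|-4\ln4 .
\end{equation}
Let $\mathcal C$ be the matrix with columns $A(0)^2\mathsf e$, $A(1)A(0)\mathsf e$ and $A(0)A(1)\mathsf e$. These span the same space as $\mathsf e$, $\mathsf d$ and $A(0)\mathsf d$, where
\[
\mathsf d=(A(1)-A(0))\mathsf e=\alpha ab\,(0,\alpha,\alpha h-1),\qquad
A(0)\mathsf d=-\alpha^2ab\,(\alpha b,0,h+\alpha b^2).
\]
Let $\mathcal D$ be the matrix with rows $\phi A(0)^2$, $\phi A(0)A(1)$ and $\phi A(1)A(0)$. These span the same space as the forms
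\[
(1-\alpha a)U-\alpha bV,\qquad V-\alpha G,\qquad \alpha abU+(h+\alpha b^2)V .
\]
Both triples are independent for small $\alpha>0$. The entries of $\mathcal C$ and $\mathcal D$ are polynomials in $\alpha$, so their inverses have norm at most $\alpha^{-\mathcal O(1)}$. Each entry of $\mathcal DA(w_j)^{4^j}\mathcal C$ is one of the values $m(\zeta)$ in \eqref{jensen}. Writing $\spr$ for the spectral radius, we conclude that
\begin{equation}\label{long}
\Ex[\ln|m|\mid j]\geq4^j\ln\spr A(w_j)-\mathcal O(\ln(1/\alpha)).
\end{equation}

\emph{Step 4: long blocks.} At $\alpha=0$, the matrix $A(r\omega)$ has eigenvalues $1,r\omega,r\omega$, with $|1-r\omega|\geq1$. The left and right eigenvectors for the eigenvalue $1$ are both $(1,0,0)$. This simple eigenvalue therefore becomes $1-\alpha a+\mathcal O(\alpha^2)$, uniformly in $r\in[0,1]$. Hence $\ln\spr A(w_j)\geq-3\alpha a$ for all $j$. If moreover $2^{-j}\leq\epsilon/10$, where $\epsilon=\sqrt{\alpha h}$, then Proposition~\ref{prop:amp} gives $\ln\spr A(w_j)\geq\epsilon/5$.

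Use Step 2 when $2^j\leq\alpha^{-2/5}$, and \eqref{long} otherwise. The latter blocks have total probability $\mathcal O(\alpha^{6/5})$, so
\[
\Ex\ln|m|\geq-3\alpha a\bar\ell-\mathcal O\bigl(\alpha^{6/5}\ln(1/\alpha)\bigr)+\frac\epsilon5\sum_{2^{-j}\leq\epsilon/10}c_02^{-j}.
\]
The first term is at least $-12\mu\alpha$. The last is at least $c_0\epsilon^2/50\geq15\mu\alpha$. Thus $\Ex\ln|m|\geq2\mu\alpha$ for small $\alpha$.

\emph{Step 5: conclusion.} The state at the end of the first, possibly incomplete, block is a multiple of $\mathsf e$. If at most three rounds of that block remain at time $0$, the multiple is $1+\mathcal O(\alpha)$. Otherwise the state before $\zeta_3$ is nonzero, because $\det A(w)=w^2+\mathcal O(\alpha)$ and all earlier rounds have $|w|\geq1/3$. Since $\mathcal D$ is invertible, the multiple is then a nonzero polynomial in $(\zeta_3,\zeta_4)$. In either case it is nonzero almost surely.

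The later multipliers are i.i.d., and $\ln|m|$ is at most a constant times the block length. The strong law of large numbers, applied at the ends of blocks, gives $\chi(\alpha)\geq2\,\Ex\ln|m|/\bar\ell\geq\mu\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:speedup}}\label{app:speedup}

Fix a network realization for which Proposition~\ref{prop:gain} holds. Write $\|\cdot\|_*=(\Ex_W\|\cdot\|^2)^{1/2}$, and set
\[
X_k=\|\bar x^k-x^\star\|_*,\qquad Y_k=\|\xh^k\|_*/\sqrt N,\qquad M_k=1+\max_{r\leq k}(X_r+Y_r).
\]
Since $\alpha_k\leq1/L$, equation \eqref{dyn:c} and Assumption~\ref{as:n} give
\[
X_{k+1}^2\leq\bigl((1-\mu\alpha_k)X_k+\alpha_kLY_k\bigr)^2+\alpha_k^2\sigma^2/N .
\]
With $n_k=k+\kappa-1$, this reads $(n_{k+1}X_{k+1})^2\leq(n_kX_k+\kappa Y_k)^2+\sigma^2/(\mu^2N)$. For nonnegative $r,s,t$, we have $\sqrt{(r+s)^2+t}\leq\sqrt{r^2+t}+s$. Induction and $n_K\geq K$ therefore give
\begin{equation}\label{XK}
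KX_K\leq\frac{\sigma\sqrt K}{\mu\sqrt N}+\kappa X_0+\kappa\sum_{k<K}Y_k .
\end{equation}

Unrolling \eqref{dyn:x} and \eqref{dyn:y} gives
\begin{align*}
\xh^k&=\Psi(k,0)\xh^0-\sum_{s<k}\alpha_s\Psi(k,s)\bg^s,\\
\bg^s&=\grad\bF^s-\sum_{r<s}\Psi(s,r+1)(I-W_r)\grad\bF^r .
\end{align*}
Moreover, $\|\grad\bF^r\|_*\leq\|\grad\bff(\bx^\star)\|+\sqrt N(\sigma+LX_r+LY_r)\leq CM_r$. By \eqref{Gamma}, it follows that $\|\bg^s\|_*\leq CB_sM_s$ and
\begin{equation}\label{YK}
Y_k\leq C\,\Gamma_kM_{k-1},\qquad k\geq1 .
\end{equation}
Combining \eqref{XK}, \eqref{YK} and Proposition~\ref{prop:gain}, we get $X_K+Y_K\leq o(1)M_{K-1}$. For large $K$, this implies $M_K\leq\max\{M_{K-1},2\}$, so $M_K$ is bounded. Now \eqref{YK} gives $\sum_{k<K}Y_k=o(\sqrt K)$, and \eqref{XK} gives the first claim in \eqref{speedup}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let the $n$th complete block start at round $t=t_n$ and contain an outage of length $\ell=\ell_n$. The finite mean gives $t_n\sim n\bar\ell$ and $\ell_n=o(n)$ almost surely. In particular, $\alpha_k=(1+o(1))/(\mu t)$ throughout the block.

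Given the network, the iterates are affine in the Gaussian noise. So the mean-square error is at least the variance contributed by any one orthonormal component of the noise. We use a component of the noise at round $t$, in a direction $\bq$ with $\Pi\bq=0$. Since $W_t=\Pi$, the response to $\bq$ is $\bx^{t+1}=0$ and $\bg^{t+1}=-\bq$. From then on, the response follows the noiseless recursion.

(a) The network is $\frac12$-lazy, so the first claim follows from Theorem~\ref{thm:speedup}. Suppose $\Ex p_0^{1/3}=\infty$. By \eqref{outage} and the second Borel--Cantelli lemma, $\limsup_n\ell_n^{4/3}/n=\infty$ almost surely. Take $\bq=(1,-1)$ and $K=t+\ell+1$. The response at time $K$ is $x_1^K=\varphi(\mu)$ and $x_2^K=-\varphi(L)$, where
\[
\varphi(z)=\sum_{k=t+1}^{K-1}\alpha_k\prod_{j=k+1}^{K-1}(1-\alpha_jz).
\]
Since $\ell=o(t)$, we have $-\varphi'(z)=(1+o(1))\binom\ell2(\mu t)^{-2}$ uniformly on $[\mu,L]$. For $\ell\geq2$ and large $n$, the centroid response $(\varphi(\mu)-\varphi(L))/2$ is thus at least $c\ell^2/t^2$, with $c>0$. Hence $K\,\Ex_W|\bar x^K|^2\geq c'\ell_n^4/n^3$ for some $c'>0$, and this is unbounded.

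(b) Take the objectives \eqref{quad}, $S=W(\omega)$, and a law with $\Pr(\ell>r)\sim r^{-2}\ln^4r$. By \eqref{outage}, $\Ex p_0^\rho<\infty$ for all $\rho<1$. Also $\Pr(\ell>\sqrt n\ln^2n)\sim1/(16n)$. So almost surely $\ell_n>\sqrt n\ln^2n$ for infinitely many $n$, and we consider these blocks.

For $q_i=(0,\omega^i)$, the response at time $t+1$ is the state $(U,V,G)=(0,0,-1)$. It lies in the cone of Proposition~\ref{prop:amp}, which applies throughout the outage with $\alpha=\alpha_t$ once $n$ is large. At time $k=t+\ell-1$, therefore,
\[
|Q_+|\geq(\epsilon/h)e^{\epsilon(\ell-2)/5}\geq e^{c\ln^2t}
\]
for some $c>0$. Equations \eqref{modes} give
\[
V_k=\frac{(1-\alpha_ka)U_k-U_{k+1}}{\alpha_kb},\qquad G_k=\frac{V_k-\bar\omega V_{k+1}}{\alpha_k},
\]
and the first identity also holds at $k+1$. Thus $|Q_+|\leq Ct^2\max\{|U_k|,|U_{k+1}|,|U_{k+2}|\}$. The centroid response $(U,0)$ is therefore unbounded along these blocks, and so is $\Ex_W\|\bar x^K\|^2$. \qed

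\end{document}
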